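# The Minimax Risk of A/B Testing under Interference with Partial Network Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many A/B tests the interference network is hidden, and the analyst has only a superset of each unit's neighbors. Shankar et al. (2024) showed that, when interactions have order $\beta$, their UNITE estimator still recovers the global average treatment effect (GATE). Their variance bound has order $D^{\beta+1}d^{\beta+1}/(np^\beta)$, where $D$ is the degree of the supersets, $d$ is the degree of the true network and $p$ is the treatment probability. We determine the minimax risk of this problem up to absolute constants, uniformly in $n$, $D$, $\beta$, $p$ and the noise level. For fixed $\beta$ and $p$ bounded away from $1/2$, it has order $\min\{1,D^{\beta+1}/(np^\beta)\}$. We also find the exact asymptotic constant. Both answers are the same for every $d\ge\beta+1$, so in the worst case no estimator benefits from sparsity of the hidden network. Taking $d=D$ closes the gap in the degree between the existing upper and lower bounds for a known network.

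## 1 INTRODUCTION

Most online experiments flip an independent coin for each user, and are run to decide whether a change should be launched to everyone. The relevant quantity is the GATE, which compares treating all units with treating none. If the treatment of one unit can affect the outcome of another, estimating it requires information about who affects whom. Often this information is only a list of candidates.

**(A) Shared devices.** A device interferes with the two or three other devices of its owner. The platform may know only that these are among several hundred devices at one location.

**(B) Contact networks.** A vaccinated person protects a few close contacts. The investigator may know only the school or village to which they belong.

In both cases the true degree $d$ is far smaller than the number $D$ of candidates. Shankar et al. (2024) proved that their UNITE estimator is unbiased in this setting, and bounded its variance. This leaves three questions. How should the error depend on $D$ and $d$? Can a nonlinear estimator exploit $d\ll D$, as in sparse regression? Can the leading constant be reduced?

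**Contributions.** We answer all three. The table compares mean squared errors for bounded outcomes, fixed $\beta$ and small $p$, with each rate capped at one.

| | Upper bound | Lower bound over all estimators |
|---|---|---|
| Cortez-Rodriguez et al. (2023), applied to the supersets | $D^{\beta+2}/(np^\beta)$ | $1/(np^\beta)$ |
| Shankar et al. (2024) | $D^{\beta+1}d^{\beta+1}/(np^\beta)$ | none |
| This paper | $D^{\beta+1}/(np^\beta)$ | $D^{\beta+1}/(np^\beta)$, for every $d\ge\beta+1$ |

Theorem 1 gives the exact worst-case variance of UNITE. Our main results are Theorem 2, which gives the minimax risk up to absolute constants, and Theorem 3, which gives its exact asymptotic value. For even $\beta$ and $p$ near $1/2$, UNITE can be inconsistent while a modified estimator is consistent and rate optimal. Theorem 4 gives finite-sample confidence intervals of optimal order. Theorem 5 treats individual candidate graphs.

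## 2 RELATED WORK

Cortez-Rodriguez et al. (2023) studied low-order interactions on a known network under Bernoulli assignment. Their SNIPE estimator has the same form as UNITE, with true neighborhoods in place of supersets. They point out that their upper and lower bounds differ in the dependence on the degree. Eichhorn et al. (2024) extend the estimator to general designs. For unit-level randomization their bound again has order $D^{\beta+2}/(np^\beta)$.

More is known for $\beta=1$. Under a bounded-influence condition, Jiang et al. (2024) prove a variance bound of order $D^2/(np(1-p))$ and show that it is tight for that estimator. Li and Wager (2022) and Lu et al. (2024) reduce variance by using the spectrum of the graph.

Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory in which the design is also optimized. Here the Bernoulli design is given. Delarue and Lobel (2026) optimize over estimators whose weights depend only on a unit's own treatment, and find that it can pay to discard the smaller arm. Our modified estimator shrinks that arm, in a different model. Sudijono et al. (2026) obtain sharp minimax results without interference.

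Our upper bounds rest on known tools: the variance drop lemma (Madiman and Barron, 2007), the inequality of Finner (1992), and the truncation of Catoni (2012). The lower bounds use the standard method of mixture priors, with the van Trees inequality (Gill and Levit, 1995). The main new ingredient is a prior on hidden networks of bounded degree, together with a divergence bound that loses nothing in the leading constant.

## 3 MINIMAX ESTIMATION

We first state the model, then give the estimators and the matching lower bounds. Proofs are in the Appendix.

### 3.1 Notation and Assumptions

There are $n$ units, with treatment vector $z\in\{0,1\}^n$. A family of neighborhoods has *degree at most $D$* if each neighborhood has at most $D$ elements and each unit lies in at most $D$ neighborhoods.

**(A1) Partial graph.** The true neighborhoods $\mathcal N_i$ are unknown and have degree at most $d$. The candidate sets $\mathcal M_i$ are known and have degree at most $D$. They satisfy $i\in\mathcal N_i\subseteq\mathcal M_i$.

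**(A2) Motif model.** We observe $Y_i=\mu_i(z)+\epsilon_i$, where
$$\mu_i(z)=\sum_{S\subseteq\mathcal N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j,\qquad \max_z|\mu_i(z)|\le B .$$
The $\epsilon_i$ are independent of each other and of $z$, with mean zero and variance at most $\sigma^2$.

**(A3) Bernoulli design.** The $z_j$ are independent Bernoulli$(p)$ variables. We put $q=1-p$ and assume $0<p\le1/2$, which can be arranged by exchanging the arms.

Throughout, $1\le\beta\le D\le n$ and $\min\{\beta+1,D\}\le d\le D$. The condition $d\ge\beta+1$ says that a neighborhood has room for the unit itself and one motif of $\beta$ other units.

The GATE is $\tau=n^{-1}\sum_i(\mu_i(\vec1)-\mu_i(\vec0))$. Define
$$R(\mathcal M)=\inf_T\ \sup_{\mathcal N,\mu,\epsilon}\mathbb E(T-\tau)^2,\qquad R^*=\max_{\mathcal M}R(\mathcal M).$$
The infimum is over all functions $T$ of $(z,Y)$, which may depend on $\mathcal M$ and on all the numerical parameters. The supremum and maximum are subject to **A1–3**.

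The *block graph* consists of $\lfloor n/D\rfloor$ disjoint blocks of $D$ units, with $\mathcal M_i$ equal to the block of $i$. Leftover units have $\mathcal M_i=\{i\}$. It describes supersets based on location.

Our results involve the quantities
$$v_k=\binom Dk\Big(\frac qp\Big)^k,\qquad \gamma_k=1-\Big(-\frac pq\Big)^k,\qquad V=\sum_{k=1}^\beta v_k\gamma_k^2,\qquad \nu=\frac{D+\sigma^2/B^2}{n}.$$
Let $V_{\rm odd}$ be the part of $V$ coming from odd $k$, and let $b=2\lfloor\beta/2\rfloor$. Note that $\gamma_k\in[1,2]$ for odd $k$, that $\gamma_k\in[0,1)$ for even $k$, and that $V\ge D/(pq)\ge4$.

### 3.2 Estimation

The UNITE estimator is
$$\hat\tau^\beta=\frac1n\sum_iY_iW_i,\qquad W_i=\sum_{S\subseteq\mathcal M_i,\ |S|\le\beta}\Big(\prod_{j\in S}\frac{z_j-p}{p}-\prod_{j\in S}\frac{p-z_j}{q}\Big).$$

**Theorem 1.** *Under **A1–3**, $\hat\tau^\beta$ is unbiased and*
$$\operatorname{Var}(\hat\tau^\beta)\le \frac{(B^2D+\sigma^2)V}{n}=B^2\nu V .$$
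*If $D$ divides $n$, equality is attained on the block graph.*

Since $V\le4(eDq/(\beta p))^\beta$, this removes the factor $d^{\beta+1}$ from the bound of Shankar et al. (2024), and a factor $D$ from the bounds for known networks.

### 3.3 Variance Reduced Estimation

For even $\beta$, the highest-order terms of the two products in $W_i$ cancel when $p=1/2$. For other $p$ we can restore the cancellation by shrinking the treated arm:
$$\tilde\tau^\beta=\frac1n\sum_iY_i\sum_{S\subseteq\mathcal M_i,\ |S|\le\beta}\Big(\Big(\frac pq\Big)^{b}\prod_{j\in S}\frac{z_j-p}{p}-\prod_{j\in S}\frac{p-z_j}{q}\Big).$$
The sum includes $S=\emptyset$.

**Proposition 1.** *Under **A1–3**, $\ \mathbb E(\tilde\tau^\beta-\tau)^2\le B^2\big(\gamma_b^2+\tfrac32\nu V_{\rm odd}\big)$.*

### 3.4 Optimality

One of the three estimators $0$, $\hat\tau^\beta$ and $\tilde\tau^\beta$ is always optimal up to a constant.

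**Theorem 2.** *There is an absolute constant $c>0$ such that, under **A1–3**,*
$$cB^2\Psi\le R^*\le4B^2\Psi,\qquad \Psi=\min\{1,\ \nu V,\ \nu V_{\rm odd}+\gamma_b^2\}.$$

**Theorem 3.** *Fix $p$. Let the other parameters, including $\beta$, vary in any way such that $DV/n\to0$ and $\sigma^2/(B^2D)\to0$. Then*
$$R^*=(1+o(1))\,\frac{B^2DV}{n},$$
*and UNITE attains this value.*

Both lower bounds hold on the block graph, with a true network of degree at most $\beta+1$ and with $\mu_i$ taking only the values $\pm B$.

**Corollary 1.** *Let $\sigma\le B$. With constants depending only on $\beta$,*
$$\frac{R^*}{B^2}\asymp
\begin{cases}
\min\Big\{1,\dfrac{D^{\beta+1}}{np^\beta}\Big\}, & \beta\text{ odd},\\[3mm]
\min\Big\{1,\dfrac{D^{\beta}}{np^{\beta-1}}\Big\}+(1-2p)^2\min\Big\{1,\dfrac{D^{\beta+1}}{np^\beta}\Big\}, & \beta\text{ even}.
\end{cases}$$

Let $\beta_*=\beta-1$ if $\beta$ is even and $p=1/2$, and let $\beta_*=\beta$ otherwise. For fixed $\beta$, $p$ and $B$, and $\sigma\le B$, the corollary shows that uniformly consistent estimation is possible **if and only if** $D^{\beta_*+1}=o(n)$.

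**Remark 1.** A known network is the case $d=D$. Cortez-Rodriguez et al. (2023) bound $\sum_S|c_{i,S}|$ in place of $\max|\mu_i|$. Their class is contained in ours. Our hard instances depend on at most $\beta$ coordinates, so they satisfy $\sum_S|c_{i,S}|\le3^\beta B$. Corollary 1 therefore holds for their class too.

**Remark 2.** The third term of $\Psi$ is needed. Let $\beta=2$, $p\to1/2$ and $D^2\ll n\ll(1-2p)^2D^3$. Then the worst-case variance of UNITE diverges, while $\tilde\tau^\beta$ is uniformly consistent.

The reason sparsity does not help is as follows. Each unit responds to one motif drawn at random from its block. A baseline shared by the block prevents its $D$ outcomes from being more informative than a single one. To keep the out-degree bounded, different motifs must be disjoint. This makes them dependent, so joint moments of the outcomes could reveal the effect. Lemmas 3 and 4 control these moments at all orders.

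### 3.5 Statistical Inference

For $\delta\in(0,1)$, put
$$\bar V=(B^2+\sigma^2)V,\qquad \Gamma_\delta=\sqrt{\frac{2D\bar V\log(2/\delta)}n},\qquad \lambda=\frac{\Gamma_\delta}{\bar V}.$$
With Catoni's function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$, define $\hat\tau_\delta=(n\lambda)^{-1}\sum_i\psi(\lambda Y_iW_i)$.

**Theorem 4.** *Under **A1–3**, $\ \mathbb P(|\hat\tau_\delta-\tau|>\Gamma_\delta)\le\delta$. Conversely, there is $c_p>0$, depending only on $p$, with the following property. If $\delta\le c_p$ and some estimator satisfies $\mathbb P(|T-\tau|>\Gamma)\le\delta$ for all instances on the block graph, then*
$$\Gamma\ge c_pB\min\Big\{1,\sqrt{DV\log(1/\delta)/n}\Big\}.$$

The interval needs neither a normal approximation nor a variance estimate. With $\delta=n^{-2}$, the Borel–Cantelli lemma gives $\hat\tau_\delta-\tau\to0$ almost surely whenever $D\bar V\log n=o(n)$.

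## 4 EFFECT OF NETWORK UNCERTAINTY

Fix $\beta$ and $p$, and let $\sigma\le B$. Replacing exact neighborhoods of degree $d$ by supersets of degree $D$ multiplies the minimax risk by a factor of order $(D/d)^{\beta_*+1}$, until the risk reaches order $B^2$.

Balance also matters a great deal. For $D=100$ and $\beta=2$, we have $V=400$ at $p=1/2$ and $V\approx3.9\times10^5$ at $p=0.1$. By Theorem 3, the unbalanced test asymptotically needs about 980 times as many units for the same worst-case accuracy, however it is analyzed. Without interference the ratio is about 2.8.

Most of the cost is not special to the block graph. All but one power of $D$ is paid on every regular candidate graph.

**Theorem 5.** *Fix $\beta$ and $p$. Let $\sigma=0$, $d=D$, and $|\mathcal M_i|=D$ for all $i$. There are $c,C>0$, depending only on $\beta$ and $p$, such that*
$$c\min\Big\{1,\frac Vn\Big\}\le\frac{R(\mathcal M)}{B^2}\le\sup_\mu\frac{\operatorname{Var}(\hat\tau^\beta)}{B^2}\le\frac Vn+\frac C{n^2}\sum_{i\ne i'}|\mathcal M_i\cap\mathcal M_{i'}|^{\beta_*}.$$
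*If $V/n\to0$, the lower bound improves to $(1-o(1))V/n$. The lower bounds use only neighborhoods with $|\mathcal N_i|\le\beta+1$.*

Here $V\asymp D^{\beta_*}$. If distinct candidate sets have bounded intersections, the last sum is $O(nD^2)$. On every such graph with $V\le n$, UNITE is therefore rate optimal when $\beta_*\ge2$. It also has the optimal constant when $\beta_*\ge3$, $D\to\infty$ and $V/n\to0$.

## 5 CONCLUSION

Under Bernoulli assignment, the worst-case difficulty of estimating the GATE is set by the size of the supersets, even when the true network is very sparse. We determined this difficulty up to absolute constants in finite samples, and exactly in the limit. The boundary case $d=\beta<D$, the exact constant when $\sigma^2\asymp B^2D$, and the risk on an arbitrary individual graph are not settled here.

## A Useful Lemmas

Put $r=\sqrt{q/p}\ge1$ and $x_j=(z_j-p)/\sqrt{pq}\in\{r,-1/r\}$. The products $x_S=\prod_{j\in S}x_j$ form an orthonormal basis under the design. We write $\|\cdot\|$ for the $L^2$ norm, $\hat F(S)=\mathbb E[Fx_S]$, and $e_k$ for the $k$th elementary symmetric polynomial.

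**Lemma 1** (variance drop; Madiman and Barron, 2007). *If each $X_i$ is a function of $z_{\mathcal M_i}$, then $\operatorname{Var}(\sum_iX_i)\le D\sum_i\operatorname{Var}(X_i)$.*

*Proof.* We have $\hat X_i(S)=0$ unless $S\subseteq\mathcal M_i$, and a nonempty $S$ lies in at most $D$ candidate sets. By Cauchy–Schwarz,
$$\sum_{S\neq\emptyset}\Big(\sum_i\hat X_i(S)\Big)^2\le D\sum_i\sum_{S\ne\emptyset}\hat X_i(S)^2.\qquad∎$$

For the next lemma, fix $\mathcal M$, a noise law, and $K$ disjoint blocks of $g$ units. Put $f=Kg/n$, and set $\mu_i=0$ outside the blocks. Let $\tau_k$ be the average of $\mu_i(\vec1)-\mu_i(\vec0)$ over block $k$, so that $\tau=(f/K)\sum_k\tau_k$.

Suppose each block has two priors $\Pi_0,\Pi_1$ on its outcome functions, with the following properties.

- Every combination of draws satisfies **A1–2**.
- Under $\Pi_0$ we have $\tau_k=0$. Under $\Pi_1$ we have $\mathbb E\tau_k=\Delta\ge0$.
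- The likelihood ratio $\Lambda_k$ of the block's observed outcomes given $z$, under $\Pi_1$ relative to $\Pi_0$, satisfies $\mathbb E_0(\Lambda_k-1)^2\le\chi$. This expectation includes $z$.

Let $\mathbb P_\theta$ be the law obtained by drawing the blocks independently from $(1-\theta)\Pi_0+\theta\Pi_1$.

**Lemma 2.** *For every $\eta\in(0,1)$,*
$$\text{(a)}\ \ R(\mathcal M)\ge\frac{f^2\Delta^2}{2K(2+\chi)},\qquad
\text{(b)}\ \ \sqrt{R(\mathcal M)}\ge f\Delta\Big(\frac{K\chi}{1-\eta}+\frac{4\pi^2}{\eta^2}\Big)^{-1/2}-2fB\sqrt{\frac\eta K}.$$

*Proof.* (a) Under $\mathbb P_{1/2}$ the blocks are independent given the data. The Bayes risk is therefore $(f/K)^2\sum_k\mathbb E_{1/2}(T_k-\tau_k)^2$, where the posterior mean $T_k$ depends only on $z$ and the outcomes of block $k$. The $k$th summand equals $(a_0+a_1)/2$, where $a_0=\mathbb E_0T_k^2$ and $a_1=\mathbb E_1(T_k-\tau_k)^2$. By Cauchy–Schwarz,
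$$\Delta=\mathbb E_1(\tau_k-T_k)+\mathbb E_0[\Lambda_kT_k]\le\sqrt{a_1}+\sqrt{(1+\chi)a_0}\le\sqrt{(2+\chi)(a_0+a_1)} .$$

(b) The data have density $\prod_k(1+\theta(\Lambda_k-1))$ with respect to $\mathbb P_0$. Given $z$, the block scores are independent and centered. Hence the Fisher information satisfies
$$I(\theta)=\sum_k\mathbb E_0\frac{(\Lambda_k-1)^2}{1+\theta(\Lambda_k-1)}\le\frac{K\chi}{1-\theta}.$$
Give $\theta$ the density $\varpi(\theta)=(2/\eta)\sin^2(\pi\theta/\eta)$ on $[0,\eta]$. It vanishes at the endpoints and has $\int\varpi'^2/\varpi=4\pi^2/\eta^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathbb E(T-f\Delta\theta)^2\ge\frac{f^2\Delta^2}{\mathbb EI(\theta)+\int\varpi'^2/\varpi}.$$
Since $|\tau_k|\le2B$, and $\tau_k=0$ with probability at least $1-\theta$,
$$\mathbb E_\theta\tau=f\Delta\theta,\qquad \operatorname{Var}_\theta(\tau)\le4f^2B^2\theta/K.\tag{1}$$
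The triangle inequality in $L^2$ now gives (b). ∎

## B Proof of the Upper Bounds

*Proof of Theorem 1.* We have $(z_j-p)/p=rx_j$ and $(p-z_j)/q=-x_j/r$. Therefore
$$W_i=\sum_{S\subseteq\mathcal M_i,\,|S|\le\beta}w_{|S|}x_S,\qquad w_k=r^k-(-1/r)^k=r^k\gamma_k .$$
For each $S$ in this sum, $\mathbb E[x_SW_i]=w_{|S|}=x_S(\vec1)-x_S(\vec0)$. These $x_S$ span a space containing $\mu_i$, which gives the known unbiasedness. Also $\|W_i\|^2=\sum_{k\le\beta}\binom{|\mathcal M_i|}kw_k^2\le V$.

The terms $\epsilon_iW_i$ are uncorrelated with each other and with every function of $z$. By Lemma 1,
$$n^2\operatorname{Var}(\hat\tau^\beta)\le D\sum_i\|\mu_iW_i\|^2+\sigma^2\sum_i\|W_i\|^2\le n(B^2D+\sigma^2)V.\tag{2}$$
If $D\mid n$, equality holds on the block graph with $\mu_i\equiv B$ and $\operatorname{Var}(\epsilon_i)=\sigma^2$. ∎

*Proof of Proposition 1.* The coefficients are now $\tilde w_k=r^{k-2b}-(-1/r)^k$. The $i$th summand has mean $(1-\gamma_b)\mu_i(\vec1)-\mu_i(\vec0)$, so the bias is at most $B\gamma_b$ in absolute value.

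For odd $k$ we have $0\le\tilde w_k\le w_k$ and $w_k\ge2$. For even $k<b$ we have $|\tilde w_k|\le1$, and $\tilde w_b=0$. Pascal's rule gives $\binom Dk\le\binom D{k-1}+\binom D{k+1}$. So the even levels contribute at most
$$2\sum_{k\le\beta,\ k\text{ odd}}\binom Dk\le V_{\rm odd}/2$$
to the squared norm of each weight. Now apply (2) with $\frac32V_{\rm odd}$ in place of $V$. ∎

The zero estimator has risk at most $4B^2$. Together these bounds prove the upper halves of Theorems 2 and 3.

## C Proof of the Lower Bounds

### C.1 Hidden Motifs

Consider a block of $g\le D$ units, and a *pool* of $D$ units contained in $\mathcal M_i$ for every $i$ in the block. We use two configurations.

- On the block graph, $g=D$ and each block is its own pool.
- For Theorem 5, each block is a single unit $i$, with pool $\mathcal M_i$.

Fix a probability vector $\omega$ on $\{1,\dots,\beta\}$, and put
$$\kappa=\sum_\ell\omega_\ell\gamma_\ell,\qquad J=\sum_\ell\frac{\omega_\ell^2}{v_\ell}\le1 .$$
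Split the block into $L=\lceil g/\beta\rceil$ nonempty groups of at most $\beta$ units. Let $m=\max\{1,\lfloor g/(2\beta)\rfloor\}$ and $\alpha=m/L$. Since $m\le L\le2m+2$, we have $1/4\le\alpha\le1$.

Draw one level $\ell\sim\omega$ for the whole block. Select $m$ groups uniformly at random. Assign to them a uniformly random sequence of pairwise disjoint $\ell$-subsets $S_t$ of the pool. Define
$$h_t=r^{-\ell}x_{S_t}\ \text{ if group $t$ is selected},\qquad h_t=0\ \text{ otherwise}.$$
Then $|h_t|\le1$, and $\mathbb E[h_t(\vec1)-h_t(\vec0)]=\alpha\kappa$ for every $t$.

In the priors below, the outcome of a unit $i$ in group $t$ depends on $z$ only through $h_t$. It is thus a polynomial of degree at most $\beta$. We take $\mathcal N_i=S_t\cup\{i\}$, or $\mathcal N_i=\{i\}$ if the group is not selected. On the block graph each unit lies in at most one $S_t$, and that set is used by at most $\beta$ units. So $\mathcal N$ has degree at most $\min\{\beta+1,D\}\le d$. In Theorem 5 the degree condition holds because $d=D$.

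For a set $A$ of $k$ groups, let $H_k(z)$ be the average of $\prod_{t\in A}h_t(z)$ over this construction. By symmetry it depends on $A$ only through $k$.

**Lemma 3.** *For $1\le k\le L$, $\ \|H_k\|^2\le\alpha^2J\,k!/L^{k-1}$.*

*Proof.* If $k>m$ then $H_k=0$, so let $k\le m$. All groups of $A$ are selected with some probability $\alpha_k\le\alpha^k$. Given this event and $\ell$, the union of their motifs is a uniform $k\ell$-subset of the pool. Hence
$$H_k=\alpha_k\sum_\ell\omega_\ell\, r^{-k\ell}\binom D{k\ell}^{-1}e_{k\ell}(x_{\rm pool}),\qquad
\|H_k\|^2=\alpha_k^2\sum_\ell\frac{\omega_\ell^2}{v_{k\ell}},$$
because different values of $\ell$ give orthogonal terms. This settles $k=1$.

For $2\le j\le m$ we have $j\ell\le m\beta\le D/2$, and
$$\binom D{j\ell}\Big/\binom D{(j-1)\ell}=\prod_{i=(j-1)\ell+1}^{j\ell}\frac{D-i+1}{i}\ge\frac mj ,$$
since each factor is at least $D/(2j\ell)\ge m/j\ge1$. Multiplying over $j=2,\dots,k$ and using $r\ge1$ gives $v_{k\ell}\ge v_\ell\, m^{k-1}/k!$. Therefore
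$$\|H_k\|^2\le\frac{\alpha^{2k}J\,k!}{m^{k-1}}=\frac{\alpha^{k+1}J\,k!}{L^{k-1}}.\qquad∎$$

### C.2 Two Pairs of Priors

Let $U_1,\dots,U_L$ be independent and uniform on $[-1,1]$. Then $\operatorname{sign}(a-U_t)$ has mean $a$ for every $a\in[-1,1]$. All draws below are independent unless stated otherwise.

**Lemma 4** (shared baseline). *With zero noise, for each $s\in(0,1/4]$ there are priors as in Lemma 2 with*
$$\Delta=B\alpha\kappa s^2(1-3s/2),\qquad \chi=\frac{\alpha^2s^4J}{(1-s)^2}.$$

*Proof.* On $|a|\le1-s$, define
$$\rho(a)=\begin{cases}\dfrac{s}{2(1-2s)},&|a|\le1-2s,\\[2mm]\dfrac{1-s}{2s},&|a|>1-2s,\end{cases}\qquad u(a)=\tfrac12\min\{s,\ 1-s-|a|\}.$$
Then $\rho$ is a probability density, $0\le u\le\rho$, and $u$ is Lipschitz and vanishes at $\pm(1-s)$. Direct integration gives
$$\int u=s(1-3s/2),\qquad \int\frac{u'^2}\rho=\frac{s^2}{1-s}.\tag{3}$$

Draw a baseline $a\sim\rho$. Under $\Pi_0$ set $\xi=0$. Under $\Pi_1$, given $a$, let $\xi$ be Bernoulli with mean $u(a)/\rho(a)$. For $i$ in group $t$, put
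$$\mu_i(z)=B\operatorname{sign}\big(a+s\xi h_t(z)-U_t\big).$$
Under $\Pi_0$ these functions are constant. Under $\Pi_1$, since $|a+s\xi h_t|\le1$, the mean effect is $Bs\alpha\kappa\int u=\Delta$.

The observations of the block amount to one sign $y_t$ per group. Let $P_0(y)$ and $P_1(y\mid z)$ be their laws under the two priors, and put
$$\phi_y(a)=\prod_t\frac{1+ay_t}2,\qquad \zeta_t=\frac{y_t}{1+ay_t}.$$
Then $P_0(y)=\int\rho\,\phi_y$. Given $z$, $a$, the motifs and $\xi=1$, the probability of $y$ is $\phi_y(a)\prod_t(1+sh_t\zeta_t)$. Averaging gives
$$P_1(y\mid z)-P_0(y)=\int u(a)\sum_{k=1}^Ls^kH_k(z)\,\phi_y(a)\,e_k(\zeta)\,da .$$

Expanding $\phi_y(a+\varepsilon)=\phi_y(a)\prod_t(1+\varepsilon\zeta_t)$ shows that $\phi_ye_k(\zeta)=\phi_y^{(k)}/k!$. Hence $\phi_ye_k(\zeta)=k^{-1}\partial_a\big(\phi_ye_{k-1}(\zeta)\big)$. One integration by parts yields
$$P_1(y\mid z)-P_0(y)=-\int u'\phi_y\,Q\,da,\qquad Q=\sum_{k=1}^L\frac{s^k}kH_k(z)\,e_{k-1}(\zeta).$$
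By Cauchy–Schwarz,
$$\sum_y\frac{(P_1(y\mid z)-P_0(y))^2}{P_0(y)}\le\int\frac{u'^2}\rho\sum_y\phi_y\,Q^2\,da.\tag{4}$$

Under the law $y\mapsto\phi_y(a)$, the $\zeta_t$ are independent with mean zero and variance $1/(1-a^2)\le1/s$. So the $e_{k-1}(\zeta)$ are orthogonal, with squared norms at most $\binom L{k-1}s^{-(k-1)}$. Averaging over $z$ and using Lemma 3,
$$\mathbb E_z\sum_y\phi_yQ^2\le\sum_{k=1}^L\frac{s^{k+1}}{k^2}\binom L{k-1}\|H_k\|^2\le\alpha^2J\sum_{k\ge1}\frac{s^{k+1}}k\le\frac{\alpha^2Js^2}{1-s}.$$
Combining this with (3) and (4) gives the stated $\chi$. ∎

**Lemma 5** (measurement noise). *With $N(0,\sigma^2)$ noise and $\sigma>0$, there are priors as in Lemma 2 with $\Delta=B\alpha\kappa/2$ and $\chi=JDB^2/\sigma^2$.*

*Proof.* For $i$ in group $t$, put $\mu_i=B\operatorname{sign}(\xi h_t/2-U_t)$, with $\xi=0$ under $\Pi_0$ and $\xi=1$ under $\Pi_1$. This gives the stated $\Delta$.

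Let $\zeta_t=\tanh\big(B\sigma^{-2}\sum_{i\in\text{group }t}Y_i\big)$. Given $z$ and the motifs, the likelihood ratio is $\prod_t(1+h_t\zeta_t/2)$. Hence
$$\Lambda-1=\sum_{k=1}^L2^{-k}H_k(z)\,e_k(\zeta).$$
Under $\Pi_0$ the $\zeta_t$ are centered, and independent of each other and of $z$. Moreover $\zeta_t$ is the posterior mean of the group's sign $y_t$. Let $\lambda_t$ be the size of the group times $B^2/\sigma^2$, and let $Z$ be standard normal. Then
$$\mathbb E_0\zeta_t^2=\mathbb E_0[y_t\zeta_t]=\mathbb E\tanh(\lambda_t+\sqrt{\lambda_t}Z)\le\min\{1,\beta B^2/\sigma^2\},$$
because $\tanh$ is odd, bounded by one and 1-Lipschitz.

Lemma 3 gives $\binom Lk\|H_k\|^2\le JL$. Since $L\beta\le2D$,
$$\mathbb E_0(\Lambda-1)^2\le JL\,\frac{\beta B^2}{\sigma^2}\sum_{k\ge1}4^{-k}\le \frac{JDB^2}{\sigma^2}.\qquad∎$$

### C.3 From Priors to Risk

Both configurations have $f\ge1/2$. In this subsection and the next, $c$ denotes positive absolute constants.

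With $s=1/4$, Lemma 4 gives $\Delta\ge B\kappa/103$ and $\chi\le J\le1$. Taking $\omega$ concentrated on $\ell=1$, Lemma 2(a) shows that $R(\mathcal M)\ge cB^2/K$. The subtracted term in Lemma 2(b) is therefore at most a constant times $\sqrt{R(\mathcal M)}$. Taking $\eta=1/2$ there, we find that any pair of priors with $\Delta\ge B\kappa/103$ gives
$$R(\mathcal M)\ge cB^2\kappa^2\min\{1,\ 1/(K\chi)\}.\tag{5}$$

Let $\omega^*$ be proportional to $(v_\ell\gamma_\ell)_{\ell\le\beta}$. For this choice,
$$\kappa^2/J=V,\qquad \kappa\ge\kappa_p>0,\tag{6}$$
where $\kappa_p=\gamma_2$ if $p<1/2$ and $\kappa_p=1$ if $p=1/2$. The inequality holds because $\kappa$ is an average of the nonzero $\gamma_\ell$.

Now fix $p$ and suppose $V/K\to0$. Use Lemma 4 with $\omega^*$, and fix $s$ and $\eta$. By (6), $K\chi\ge s^4\kappa_p^2K/(16V)\to\infty$, and
$$\Delta/\sqrt\chi=B\sqrt V\,(1-s)(1-3s/2).$$
Since $V\ge4$, Lemma 2(b) gives
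$$\sqrt{R(\mathcal M)}\ge fB\sqrt{V/K}\,\Big[(1-o(1))(1-s)(1-3s/2)\sqrt{1-\eta}-\sqrt\eta\Big].$$
Taking the limit along the sequence and then letting $s,\eta\to0$, we obtain
$$R(\mathcal M)\ge(1-o(1))\,f^2B^2V/K.\tag{7}$$

### C.4 Proofs of Theorems 2 and 3 and Corollary 1

Use the block graph, with $K=\lfloor n/D\rfloor$.

*Proof of Theorem 3.* Here $V/K\le2DV/n\to0$ and $f\to1$. Since $f^2/K=fD/n$, the bound (7) matches Theorem 1. ∎

*Proof of Theorem 2.* Use Lemma 4 with $s=1/4$ if $\sigma^2\le B^2D$, and Lemma 5 otherwise. In both cases $K\chi\le2J/\nu$. So (5) gives, for every $\omega$,
$$R^*\ge cB^2\min\{\kappa^2,\ \nu\kappa^2/J\}.$$
First take $\omega_\ell\propto v_\ell\gamma_\ell$ on the odd levels only. Then $\kappa\ge1$ and $\kappa^2/J=V_{\rm odd}$. Next, if $b\ge2$, take $\omega$ concentrated on $b$. Then $\kappa=\gamma_b$ and $J=1/v_b$. Averaging the two bounds gives $R^*\ge cB^2\Psi'$, where
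$$\Psi'=\min\{1,\nu V_{\rm odd}\}+\gamma_b^2\min\{1,\nu v_b\}.$$
This also holds for $b=0$, since $\gamma_0=0$.

It remains to compare $\Psi'$ with $\Psi$. For $1\le k\le D-1$,
$$\frac{v_{k-1}v_{k+1}}{v_k^2}=\frac{k(D-k)}{(k+1)(D-k+1)}\ge\frac14,$$
so $v_k\le v_{k-1}+v_{k+1}$. Summing over even $k$ with $2\le k<b$ gives $V\le3V_{\rm odd}+v_b\gamma_b^2$. There are three cases.

- If $\nu V_{\rm odd}\ge1$, then $\Psi'\ge1$.
- If $\nu V_{\rm odd}<1$ and $\nu v_b\le1$, then $3\Psi'\ge\nu V$.
- Otherwise $\Psi'=\nu V_{\rm odd}+\gamma_b^2$.

In each case $\Psi\le3\Psi'$. ∎

*Proof of Corollary 1.* We have just shown that $R^*\asymp B^2\Psi'\asymp B^2\Psi$. For fixed $\beta$ and $\sigma\le B$, we have $\nu\asymp D/n$ and $v_k\asymp(D/p)^k$ for $k\le\beta$. If $\beta$ is odd, then $V_{\rm odd}\asymp(D/p)^\beta$ and the first term of $\Psi'$ dominates. If $\beta$ is even, then $V_{\rm odd}\asymp(D/p)^{\beta-1}$ and $\gamma_\beta\asymp1-2p$. ∎

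## D Proof of Theorem 4

*Coverage.* Finner's inequality states the following. If $F_1,\dots,F_n\ge0$ are functions of independent variables, and each variable enters at most $D$ of them, then $\mathbb E\prod_iF_i^{1/D}\le\prod_i(\mathbb EF_i)^{1/D}$.

We have $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$. For $x<0$ this follows from $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Also $\mathbb E(Y_iW_i)^2\le\bar V$ and $\sum_i\mathbb E[Y_iW_i]=n\tau$. Taking $F_i=e^{\psi(\lambda Y_iW_i)}$ gives
$$\mathbb E\exp\Big(\frac{n\lambda}D(\hat\tau_\delta-\tau)\Big)\le\exp\Big(\frac{n\lambda^2\bar V}{2D}\Big).$$
By Markov's inequality,
$$\mathbb P(\hat\tau_\delta-\tau>\Gamma_\delta)\le\exp\big(-n\Gamma_\delta^2/(2D\bar V)\big)=\delta/2 .$$
The lower tail is bounded in the same way, because $\psi$ is odd.

*Lower bound.* On the block graph, use Lemma 4 with $s=1/4$ and $\omega^*$, so that $\chi\le J$ and $\Delta\ge B\kappa/103$. For $\delta\le e^{-2}$, put
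$$\theta=\min\Big\{1,\sqrt{\log(1/\delta)/(2KJ)}\Big\}.$$
Then $K\theta\ge1$, so (1) gives $\mathbb E_\theta\tau^2\le8f^2B^2\theta^2$. Since $\mathbb E_\theta[\tau\,\mathbf 1\{\tau\ge f\Delta\theta/2\}]\ge f\Delta\theta/2$, Cauchy–Schwarz gives
$$\mathbb P_\theta(\tau\ge f\Delta\theta/2)\ge\frac{\Delta^2}{32B^2}\ge c_0,$$
where $c_0>0$ depends only on $p$, by (6).

Suppose $\Gamma<f\Delta\theta/4$. The assumed coverage then implies $\mathbb P_0(T>\Gamma)\le\delta$ and $\mathbb P_\theta(T>\Gamma)\ge c_0-\delta$. On the block graph, the data from different blocks are independent. So the likelihood ratio of the data under $\mathbb P_\theta$ relative to $\mathbb P_0$ has second moment at most $(1+\theta^2J)^K\le\delta^{-1/2}$. By Cauchy–Schwarz, $c_0-\delta\le\delta^{1/4}$, which is false for small $\delta$.

Hence $\Gamma\ge f\Delta\theta/4$. The claim follows from (6) and $K\le n/D$. ∎

## E Proof of Theorem 5

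For the lower bounds, use singleton blocks with pools $\mathcal M_i$, so that $K=n$ and $f=1$. The finite-sample bound follows from (5) and (6), and the asymptotic bound is (7).

For the upper bound, let $X_i=\mu_iW_i$, so that $\operatorname{Var}(X_i)\le B^2V$. Fix $i\ne i'$ and put $O=\mathcal M_i\cap\mathcal M_{i'}$. Given $z_O$, the variables $X_i$ and $X_{i'}$ are independent. Their covariance is therefore zero if $O$ is empty. Otherwise it is at most
$$\|\mathbb E[X_i\mid z_O]\|\cdot\|\mathbb E[X_{i'}\mid z_O]\| .$$

Let $G_k=\mathbb E[\mu_i\,e_k(x_{\mathcal M_i\setminus O})\mid z_O]$. Splitting each set $S$ into its parts inside and outside $O$ gives
$$\mathbb E[X_i\mid z_O]=\sum_{j+k\le\beta_*}w_{j+k}\,G_k\,e_j(x_O).$$
Here we used that $w_\beta=0$ when $\beta_*<\beta$.

Hold $z_O$ fixed, and treat the other units independently with probability $t$. Each $x_j$ with $j\notin O$ then has mean $(t-p)/\sqrt{pq}$. So the mean of $\mu_i$ is
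$$\sum_{k\le\beta}G_k\Big(\frac{t-p}{\sqrt{pq}}\Big)^k .$$
This polynomial in $t$ is bounded by $B$ on $[0,1]$. All norms on polynomials of degree at most $\beta$ are equivalent, so $|G_k|\le CB$, with $C$ depending only on $\beta$ and $p$.

Finally, $\|e_j(x_O)\|^2=\binom{|O|}j\le|O|^{\beta_*}$ for $j\le\beta_*$. After enlarging $C$, we get $|\operatorname{Cov}(X_i,X_{i'})|\le CB^2|O|^{\beta_*}$. Summing over all pairs completes the proof. ∎
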